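\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\textbf{Optimal antithetic variates at the optimal rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal antithetic for a function $f$ of a standard $N$-dimensional normal vector $\xi$ is an orthogonal matrix $A$ that minimises $\operatorname{Cov}(f(\xi),f(A\xi))$. Del Ba\~{n}o Rollin and L\'{a}zaro-Cam\'{\i} gave an annealing algorithm that converges in probability to the minimisers in one component of $O(N)$. We give a derivative-free algorithm that converges almost surely to the global minimisers for every square integrable $f$. If $f$ has H\"{o}lder smoothness $s$, its excess covariance after $n$ evaluations is at most $n^{-\beta}$ up to logarithmic factors, where $\beta=\min\{4s/(N-1),\,1/2+s/N\}$. For every $N\geq2$ and $s>0$, no algorithm has a larger exponent, even if it can evaluate all the derivatives of $f$.
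\end{abstract}

\section{Introduction}

After a model for the underlying assets has been discretised, the price of a derivative contract typically takes the form $m=\E[f(\xi)]$, where $\xi\sim\mathcal{N}(0,\operatorname{Id}_N)$ drives the assets and $f:\R^N\to\R$ is the discounted payoff. Each value of $f$ requires the simulation of a path. It is therefore natural to measure the cost of a Monte Carlo method by the number of these values.

The {\bfseries\itshape antithetic variates} of Hammersley and Morton \cite{HM} reduce variance by averaging $f(\xi)$ with $f(-\xi)$. Del Ba\~{n}o Rollin and L\'{a}zaro-Cam\'{\i} \cite{BL} proposed to use $f(A\xi)$ instead, with $A\in O(N)$ chosen to minimise
\[
U_f(A)=\E[f(\xi)f(A\xi)].
\]
A minimiser is called an {\bfseries\itshape optimal antithetic}. We call $\cR_f(A)=U_f(A)-\min_{O(N)}U_f$ the {\bfseries\itshape excess covariance} of $A$. If $\sigma_*^2$ is the variance obtained with an optimal antithetic, then
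\begin{equation}\label{eq:var}
\Var\left[\frac{f(\xi)+f(A\xi)}{2}\right]=\sigma_*^2+\frac12\cR_f(A).
\end{equation}

The main theorem of \cite{BL} states that a simulated annealing scheme converges in probability to the minimisers of $U_f$ in the component of $O(N)$ where it starts. It gives no rate for the excess covariance, and its authors single out speed as the weak point of the method. Our purpose is to determine how fast an optimal antithetic can be found. For a class $\cH^s$ of payoffs of H\"{o}lder smoothness $s$, defined below, we prove that
\begin{equation}\label{eq:main}
c\,n^{-\beta}\leq\inf_{A_n}\sup_{f\in\cH^s}\E[\cR_f(A_n)]\leq C\,n^{-\beta}(\log n)^C
\end{equation}
for all $N\geq2$ and $s>0$, where
\begin{equation}\label{eq:beta}
\beta=\beta(s)=\min\left\{\frac{4s}{N-1},\ \frac12+\frac sN\right\}.
\end{equation}
The infimum is over all randomised algorithms that evaluate $f$ at no more than $n$ adaptively chosen points. The algorithm behind the upper bound needs only an upper estimate of $s$. It also converges almost surely, to the global minimisers, when $f$ is merely square integrable.

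The dimension $N(N-1)/2$ of the group does not enter (\ref{eq:beta}). Moreover, in high dimension $\beta$ is more than four times the classical exponent $s/N$ for recovering $f$ itself. The Asian option and the option on a covariance swap studied in \cite{BL} belong to classes with $s=1$ and $N=12,24$, for which $\beta=4/11$ and $4/23$.

\subsection{Contents}

Section \ref{sec:search} discusses earlier algorithms and prepares two estimators of rotational correlations. One is accurate for every matrix but expensive. The other is cheap but accurate only for most matrices.

Section \ref{sec:multi} combines them into a method that is accurate for every matrix and improves on the expensive estimator at fine scales. This is the central step of the paper.

In Section \ref{sec:main} we apply this method to each scale of the payoff and prove the main result, Theorem \ref{thm:main}. Two families of examples in Section \ref{sec:examples} give the lower bound in (\ref{eq:main}).

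In Section \ref{sec:dynamic} the search is run during the Monte Carlo calculation. We obtain a central limit theorem with variance $\sigma_*^2$ under a second moment condition alone, and a rate for the convergence of the variance.

\subsection{Notation}

We fix integers $N\geq2$ and $r\geq1$. The standard Gaussian measure on $\R^N$ is $\gamma$ and its density is $\rho$. The unit ball is $\mathbb{B}$, the uniform probability on it is $\lambda$, and $\nu_t$ is the uniform probability on the sphere of radius $t$. Payoffs are Borel functions defined everywhere. If $f\in L^2(\gamma)$ then $U_f$ is continuous, because $O(N)$ acts strongly continuously on $L^2(\gamma)$.

For $s>0$ and $k=\lceil s\rceil-1$, the norm $\|f\|_{C^s(D)}$ is the maximum of the supremum norms on $D$ of the derivatives of order at most $k$ and of the $(s-k)$-H\"{o}lder constants of those of order $k$. Thus $s=1$ means Lipschitz. Given $K>0$ and $0<a<1/4$, put
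\[
\cH^s=\left\{f\ :\ \|f\|_{C^s(x+\mathbb{B})}\leq K e^{a|x|^2}\text{ for all }x\in\R^N\right\}.
\]
This set is bounded in $L^p(\gamma)$ for some $p>2$.

Positive constants $c,C$ may change from line to line. They depend on $N,r$ and, in statements about $\cH^s$, also on $s,a,K$. We write $X\lesssim Y$ for $X\leq C(\log n)^CY$, where $n\geq3$. An event is {\bfseries\itshape negligible} if its probability is $O(n^{-p})$ for every $p$, uniformly in the functions under consideration. We set $\ell=\lceil(\log n)^2\rceil$. Only evaluations are charged to an algorithm; other computations are free.

\section{Search algorithms}\label{sec:search}

\subsection{Annealing and adaptive algorithms}

The scheme of \cite[Section 4]{BL} is a stochastic gradient descent in exponential coordinates with slowly decreasing added noise. Its analysis rests on a theorem of Fang, Gong and Qian \cite{FGQ}. The payoff must be continuous, and continuously differentiable off a null set, and the temperature constant must exceed a threshold that depends on $f$.

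Adaptive Monte Carlo methods in general were studied by Arouna \cite{Ar} and by Lapeyre and Lelong \cite{LL}. The central limit theorem in \cite{LL} assumes a convergent parameter and a moment of order greater than two, and the optimisation there concerns a convex variance. Ren, Zhao and Ermon \cite{RZE} train parametric antithetic samplers, with and without gradients, while preserving unbiasedness. We know of no earlier minimax rate for the search over $O(N)$.

The two terms in (\ref{eq:beta}) have different ancestors. The exponent $1/2+s/N$ is that of randomised integration, due to Bakhvalov \cite{Ba}, and we use both his control variate and his random signs. The other term comes from the quadratic dependence of $U_f$ on $f$, and a change of regime of this kind is familiar from the estimation of quadratic functionals \cite{BR}.

\subsection{Birthday estimators}

A sample of $k$ points contains about $k^2$ pairs, and each pair says something about the matrices that carry one point close to the other. Korman, Reichman and Tsur \cite{KRT} used this to align two images of $M$ pixels to accuracy $\varepsilon$ with $\sqrt M\varepsilon^{-2}$ queries, up to logarithms. They also showed that order $\sqrt M$ queries are necessary. Lemma \ref{lem:birthday} is a version of their estimator.

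The following setting is in force until the end of Section \ref{sec:multi}. Let $0<h\leq1$. The {\bfseries\itshape cells} are the cubes $h(z+[0,1)^N)$, $z\in\mathbb{Z}^N$, and $Q(x)$ is the cell containing $x$. Let $\cP_h$ be the space of functions that are, on each cell, polynomials of degree less than $r$ in each variable. We are given a Borel function $u$ and a function $v\in\cP_h$, with $|u|,|v|\leq1$. A {\bfseries\itshape call} returns either one value of $u$ or the polynomial of $v$ on one cell. We want to estimate
\[
\Phi(A)=\int u(x)v(Ax)\,d\lambda(x)
\]
to accuracy $\varepsilon\in(0,1]$ for all $A$ in a finite set $\cT\subset O(N)$. We assume that $|\cT|$, $1/h$ and $1/\varepsilon$ are at most $n^C$.

\begin{lemma}\label{lem:birthday}
Let $\nu$ be an $O(N)$-invariant probability that gives positive mass to at most $M$ cells, and let $0<\eta\leq1$. With $O(\eta^{-1}+\sqrt{M/\eta})$ calls one can construct, simultaneously for all $A\in O(N)$, unbiased estimators of $\int u(x)v(Ax)\,d\nu(x)$ with variance at most $\eta$.
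\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_k,y_1,\dots,y_k$ independently from $\nu$. Call $u$ at each $x_i$ and $v$ on each $Q(y_j)$. These calls determine
\[
\frac1{k^2}\sum_{i,j}H(x_i,y_j),\qquad H(x,y)=u(x)v(Ax)\frac{\mathbf{1}\{Ax\in Q(y)\}}{\nu(Q(y))},
\]
for every $A$. The integral of $H$ in $y$ is $u(x)v(Ax)$ for almost every $x$, so the estimator is unbiased. By invariance of $\nu$, the integral of $H$ in $x$ is also bounded by $1$ in absolute value, and $\E[H^2]\leq M$.

Two summands are independent unless they share an index. There are at most $2k^3$ ordered pairs sharing exactly one index, each with covariance at most $1$. The variance is therefore at most $2/k+M/k^2$. Take $k=\lceil4/\eta+\sqrt{2M/\eta}\rceil$.
\end{proof}

\subsection{Least squares estimators}

Orthogonal matrices preserve spheres, so we also consider
\[
\phi_t(A)=\int u(x)v(Ax)\,d\nu_t(x),\qquad0<t\leq1.
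\]
The next lemma learns $\phi_t$ on most of any given set of matrices, at a cost that depends only logarithmically on $h$. It is a form of Aaronson's theorem on the learnability of quantum states \cite[Theorem 1.3]{Aa}; for the approach through Rademacher averages see \cite{CHY}. The idea of representing a two-query test by a quantum state goes back to Kerenidis and de Wolf \cite{KW}. We give the proof because the power of $k$ matters.

\begin{lemma}\label{lem:ls}
There is a number $\Lambda$ with $1\leq\Lambda\lesssim1$ such that the following holds. For every $t\in(0,1]$, nonempty $\cS\subset\cT$ and $k\geq1$, one can construct with $2k$ calls a random function $\psi:\cS\to[-1,1]$ satisfying
\[
\frac1{|\cS|}\sum_{A\in\cS}\E\left[(\psi(A)-\phi_t(A))^2\right]\leq\frac{\Lambda}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the image of $\cP_h$ in $L^2(\nu_t)$, and let $W$ be the span of the functions $w\circ A$ with $w\in V$ and $A\in\cT$. These spaces do not depend on $u,v$, and
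\[
\dim(W\oplus V)\leq D:=(|\cT|+1)(4r/h)^N.
\]
For $A\in\cT$ the map $T_A:V\to W$, $w\mapsto w\circ A$, is an isometry. Hence
\[
H_A=\begin{pmatrix}0&T_A\\T_A^*&0\end{pmatrix}
\]
is a symmetric operator of norm $1$ on $W\oplus V$. Let $\mathcal{X}$ be the set of positive semidefinite operators on this space with trace at most $1$. Then $|\tr(XH_A)|\leq1$ on $\mathcal{X}$. If $u_W$ is the orthogonal projection of $u$ on $W$ and $z=(u_W,v)$, then $X_*=\frac12zz^{\top}$ lies in $\mathcal{X}$ and $\tr(X_*H_A)=\phi_t(A)$.

Draw $B_1,\dots,B_k$ uniformly from $\cS$ and $x_1,\dots,x_k$ from $\nu_t$, all independently, and compute $Y_i=u(x_i)v(B_ix_i)$. Let $\widehat X$ be the minimiser over $\mathcal{X}$, of least Hilbert--Schmidt norm, of
\[
\widehat{\mathcal{L}}(X)=\frac1k\sum_{i=1}^k(\tr(XH_{B_i})-Y_i)^2.
\]
Put $\psi(A)=\tr(\widehat XH_A)$ and, for fixed $X$, $\mathcal{L}(X)=\E[\widehat{\mathcal{L}}(X)]$. Since $\E[Y_i\,|\,B_i]=\phi_t(B_i)$, the quantity to be bounded equals $\E[\mathcal{L}(\widehat X)]-\mathcal{L}(X_*)$. Since $\widehat{\mathcal{L}}(\widehat X)\leq\widehat{\mathcal{L}}(X_*)$, it is at most
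\[
\E\sup_{X\in\mathcal{X}}\bigl(\mathcal{L}(X)-\widehat{\mathcal{L}}(X)\bigr)
\leq\frac8k\E\Bigl\|\sum_{i=1}^k\epsilon_iH_{B_i}\Bigr\|
\leq8\sqrt{\frac{2\log(2D)}k}.
\]
Here the $\epsilon_i$ are independent random signs, and we used the two parts of Theorem \ref{thm:rad}. Take $\Lambda=8\sqrt{2\log(2D)}$.
\end{proof}

\section{Multilevel methods on spheres}\label{sec:multi}

The ball meets about $h^{-N}$ cells. A sphere of radius at most $1$ meets only $O(h^{1-N})$, since these cells lie in a shell of volume $O(h)$. Lemma \ref{lem:birthday} is thus cheaper on a sphere. However, averaging over $\varepsilon^{-2}$ random spheres would cost $h^{(1-N)/2}\varepsilon^{-2}$ calls, which is too much to obtain (\ref{eq:beta}) for all $s$.

We therefore use the estimators of Lemma \ref{lem:ls} as control variates for the random radius, in a multilevel sum in the sense of \cite{HS,Gi}. They work only for most matrices. A test finds out for which ones, and the procedure is repeated on the rest.

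\begin{theorem}\label{thm:scale}
Put $M=h^{1-N}$. One can construct $\widehat\Phi$ such that $\max_{\cT}|\widehat\Phi-\Phi|\leq\varepsilon$ outside a negligible event, with a number of calls that obeys either of the following deterministic bounds:
\begin{description}
\item[(a)] $\lesssim\varepsilon^{-2}+h^{-N/2}\varepsilon^{-1}$;
\item[(b)] $\lesssim M^{1/2}\varepsilon^{-3/2}+M^{1/3}\varepsilon^{-2}$.
\end{description}
\end{theorem}

\begin{proof}
For (a), apply Lemma \ref{lem:birthday} with $\nu=\lambda$ and $\eta=\varepsilon^2/4$. For each $A$ take the median of $2\ell+1$ independent copies, and use Lemma \ref{lem:conc}(iii) with a union bound over $\cT$.

For (b), we describe a round that takes a nonempty set $\cS\subset\cT$ and, outside a negligible event, \emph{accepts} at least half of its elements and estimates $\Phi$ to accuracy $\varepsilon$ at every accepted one. We start with $\cS=\cT$, delete the accepted elements, and repeat with fresh randomness. After $\lfloor\log_2|\cT|\rfloor+1$ rounds we stop, and assign the estimate $0$ to any matrices left. Outside a negligible event there are none. It is thus enough to construct one round within the bound (b).

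\emph{The estimators.} Let $q=2^L$, $L\geq0$, be the largest power of two not exceeding $\min\{M^{1/3},1/\varepsilon\}$. Draw a radius $t$ with density $Nt^{N-1}$ on $(0,1)$, so that $\E[\phi_t(A)]=\Phi(A)$. Given $t$, construct independently:
\begin{itemize}
\item $\psi_0=0$;
\item $\psi_l$, for $1\leq l\leq L$, by Lemma \ref{lem:ls} on the set $\cS$ with $k=4^l$;
\item $\psi_{L+1}$ by Lemma \ref{lem:birthday} with $\nu=\nu_t$ and $\eta=1/q$.
\end{itemize}
Independent copies will always use independent radii, and each copy serves all $A\in\cS$ at once. For $l<L$, a copy of $(\psi_l,\psi_{l+1})$ costs $O(4^l)$ calls. A copy of the whole family costs $O(q^2+\sqrt{Mq})=O(\sqrt{Mq})$, because $q^3\leq M$. We have $\E[\psi_{L+1}(A)]=\Phi(A)$, and the errors $d_l(A)=\E[(\psi_l(A)-\phi_t(A))^2]$ satisfy
\[
\frac1{|\cS|}\sum_{A\in\cS}d_l(A)\leq\Lambda2^{-l}\quad(0\leq l\leq L),\qquad d_{L+1}(A)\leq\frac1q.
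\]

\emph{The test.} Let $\overline\psi$ be $\psi_{L+1}$ clipped to $[-1,1]$. Clipping does not increase the distance to $\phi_t$. Put
\[
Z(A)=\sum_{l=0}^L2^l\bigl(\psi_l(A)-\overline\psi(A)\bigr)^2\in[0,8q],\qquad z(A)=\E[Z(A)].
\]
The inequality $(x+y)^2\leq2x^2+2y^2$ gives
\begin{gather}
\frac1{|\cS|}\sum_{A\in\cS}z(A)\leq\Theta:=2\Lambda(L+1)+4,\label{eq:avg}\\
d_l(A)\leq2^{1-l}z(A)+2/q\qquad(0\leq l\leq L).\label{eq:dl}
\end{gather}
Accept $A$ if the mean of $8q\ell$ independent copies of $Z(A)$ is at most $4\Theta$. By Lemma \ref{lem:conc}(ii), with probability at least $1-|\cS|e^{-\ell}$, every $A$ with $z(A)\leq2\Theta$ is accepted and no $A$ with $z(A)>8\Theta$ is accepted. By (\ref{eq:avg}), at least half of $\cS$ is then accepted. The test costs $\lesssim q\sqrt{Mq}\leq M^{1/2}\varepsilon^{-3/2}$ calls.

\emph{The estimate.} Suppose that $z(A)\leq8\Theta$. By (\ref{eq:dl}), for $0\leq l\leq L$ both $d_l(A)$ and $d_{l+1}(A)$ are at most $18\Theta2^{-l}$. Hence
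\[
\E\left[(\psi_{l+1}(A)-\psi_l(A))^2\right]\leq72\Theta2^{-l}.
\]
Estimate the $l$th term of
\[
\Phi(A)=\sum_{l=0}^L\E[\psi_{l+1}(A)-\psi_l(A)]
\]
by the mean of $k_l=\lceil288(L+1)\Theta2^{-l}\varepsilon^{-2}\rceil$ fresh copies, independently for each $l$. The sum is unbiased and has variance at most $\varepsilon^2/4$. Outside a negligible event, the median of $2\ell+1$ such sums is within $\varepsilon$ of $\Phi(A)$ for all $A$ with $z(A)\leq8\Theta$. Since $\Theta\lesssim1$ and $2^{-l}\varepsilon^{-2}\geq1$, we have $k_l\lesssim2^{-l}\varepsilon^{-2}$. The number of calls is
\[
\lesssim\sum_{l<L}k_l4^l+k_L\sqrt{Mq}\lesssim\varepsilon^{-2}\bigl(q+\sqrt{M/q}\bigr)
\lesssim M^{1/3}\varepsilon^{-2}+M^{1/2}\varepsilon^{-3/2},
\]
by the choice of $q$.
\end{proof}

\section{Rate-optimal antithetic variates}\label{sec:main}

We shall split the payoff into scales $h=n^{-\theta}$. The contribution of the scale $h$ to the covariance has size $h^{2s}$, and Theorem \ref{thm:scale} estimates it with an error $\varepsilon h^{2s}$. An auxiliary lemma records which $\varepsilon$ we can afford. For $1/N\leq\theta\leq2/(N-1)$, put $w=(N-1)\theta/2\in(0,1]$ and
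\[
\alpha(\theta)=\begin{cases}1-N\theta/2,&\theta\leq\theta_0,\\[2pt]
\min\left\{\frac23(1-w),\ \frac12-\frac w3\right\},&\theta>\theta_0,\end{cases}
\qquad\theta_0=\frac{2(N+1)}{N(N+3)}.
\]

\begin{lemma}\label{lem:exp}
We have $0\leq\alpha(\theta)\leq1/2$. For $h=n^{-\theta}$ and $\varepsilon=n^{-\alpha(\theta)}$, one of the two bounds in Theorem \ref{thm:scale} is $\lesssim n$. Moreover,
\begin{equation}\label{eq:exp}
2s\theta+\alpha(\theta)\geq\beta(s)\qquad\text{for every }s>0.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\theta\geq1/N$, $1-N\theta_0/2=2/(N+3)$ and $w\leq1$. If $\theta\leq\theta_0$, then $\varepsilon^{-2}\leq n$ and $h^{-N/2}\varepsilon^{-1}=n$. If $\theta>\theta_0$, the terms in (b) are $n^{w+3\alpha/2}$ and $n^{2w/3+2\alpha}$, and both are at most $n$.

The two expressions in (\ref{eq:beta}) agree at
\[
s_*=\frac{N(N-1)}{6N+2},\qquad\text{where}\quad\beta_*:=\beta(s_*)=\frac{2N}{3N+1}\in\left(\frac13,\frac23\right).
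\]
The function $s\mapsto2s\theta-\beta(s)$ has slope $2\theta-4/(N-1)\leq0$ before $s_*$ and slope $2\theta-1/N>0$ after it. So it suffices to prove (\ref{eq:exp}) at $s_*$, where it reads $\alpha(\theta)\geq\beta_*(1-w)$.

Let $w_0=(N^2-1)/(N(N+3))$ be the value of $w$ at $\theta_0$. Then $\beta_*(1-w_0)=2/(N+3)$. We compare the three affine functions of $w$ that define $\alpha$ with $\beta_*(1-w)$. The first, $1-Nw/(N-1)$, agrees with it at $w_0$ and has smaller slope, so it is at least as large for $w\leq w_0$. The second, $\frac23(1-w)$, is at least as large for $w\leq1$. The third, $\frac12-\frac w3$, has larger slope, and
\[
\frac12-\frac{w_0}3-\frac2{N+3}=\frac{(N-1)(N-2)}{6N(N+3)}\geq0,
\]
so it is at least as large for $w\geq w_0$.
\end{proof}

We now define the algorithm, for a parameter $n\geq3$. Let
\[
R=\log n,\qquad G(y)=f(Ry)\sqrt{\rho(Ry)}.
\]
Let $\cT$ be an $n^{-4r}$-net of $O(N)$ in operator norm, closed under inversion, with $|\cT|\leq n^C$. Let $I_jG\in\cP_{2^{-j}}$ be the tensor product Lagrange interpolant of $G$ at $r^N$ nodes in each cell of side $2^{-j}$, the nodes being a scaled copy of a fixed grid. Put
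\[
G_j=G-I_jG,\qquad u_j=G_{j-1}+G_j,\qquad v_j=G_{j-1}-G_j\in\cP_{2^{-j}}.
\]
A value of $u_j$, or the polynomial of $v_j$ on a cell, costs $O(1)$ evaluations of $f$. The bilinear form
\[
[u,v]_A=\frac12\int u(x)\bigl(v(Ax)+v(A^{-1}x)\bigr)\,d\lambda(x)
\]
is symmetric, by invariance of $\lambda$. Hence $[u_j,v_j]_A=[G_{j-1},G_{j-1}]_A-[G_j,G_j]_A$. With
\[
j_0=\left\lceil\frac{\log_2n}N\right\rceil,\qquad J=\max\left\{j_0,\left\lfloor\frac{2\log_2n}{N-1}\right\rfloor\right\},
\]
we obtain
\begin{equation}\label{eq:dec}
[G,G]_A=[I_{j_0}G,I_{j_0}G]_A+2[G_{j_0},I_{j_0}G]_A+\sum_{j=j_0+1}^J[u_j,v_j]_A+[G_J,G_J]_A.
\end{equation}
Each of the following steps uses fresh randomness.

\begin{description}
\item[Step 1.] Compute $I_{j_0}G$ on all cells meeting $\mathbb{B}$. This determines the first term of (\ref{eq:dec}). Estimate the second term by replacing $\lambda$ with the empirical measure of $n$ independent points of law $\lambda$, the same points for all $A$.

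\item[Step 2.] For $j_0<j\leq J$, write $h=2^{-j}=n^{-\theta}$, so that $1/N\leq\theta\leq2/(N-1)$. Let $b_j$ be the maximum of
\[
W_j(x)=\max\Bigl\{|u_j(x)|,\ \sup_{Q(x)}|v_j|\Bigr\}
\]
over $n$ independent points of law $\lambda$. If $b_j=0$, estimate $[u_j,v_j]_A$ by $0$. Otherwise set $u_j$ to zero where $|u_j|>b_j$, set $v_j$ to zero on the cells where $\sup|v_j|>b_j$, and divide both by $b_j$. Apply Theorem \ref{thm:scale} to the resulting functions with $\varepsilon=n^{-\alpha(\theta)}$, using the cheaper method. Estimate $[u_j,v_j]_A$ by $\frac12b_j^2(\widehat\Phi(A)+\widehat\Phi(A^{-1}))$.

\item[Step 3.] Add the estimates from Steps 1 and 2, and let $B_0$ minimise the sum over $\cT$.

\item[Step 4.] Let $B_1,B_2,\dots$ be a fixed dense sequence in $O(N)$. Put $k=\lceil\sqrt n\rceil$ and $\tau=1/\log n$, and let $f_n$ be $f$ clipped to $[-n^{1/16},n^{1/16}]$. For $0\leq i\leq k$, let $\widehat U_i$ be the mean of $k$ independent copies of $f_n(\xi)f_n(B_i\xi)$. Return $B_0$ if $\widehat U_0\leq\min_i\widehat U_i+5\tau$. Otherwise return a $B_i$ with the smallest $\widehat U_i$.
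\end{description}

Step 4 is a safeguard for payoffs with no smoothness. Steps 1 and 4 use $O(n)$ evaluations, and Step 2 uses $\lesssim n$ by Lemma \ref{lem:exp}. The total is thus at most $C_0n(\log n)^{C_0}$ for every $f$, with $C_0=C_0(N,r)\geq1$. We define $A_n$ as the output for the parameter $\lfloor n/(C_0(\log n)^{C_0})\rfloor$. For the finitely many $n$ for which this is undefined or less than $3$, we put $A_n=\operatorname{Id}_N$.

\begin{theorem}\label{thm:main}
The matrix $A_n$ is computed from at most $n$ values of $f$, by a rule that depends only on $N$, $r$ and $n$. It has the following properties.
\begin{description}
\item[(i)] For every $f\in L^2(\gamma)$, almost surely $\cR_f(A_n)\to0$, and the distance from $A_n$ to the set of optimal antithetics in $O(N)$ tends to zero.
\item[(ii)] Let $0<s\leq r$. Uniformly over $f\in\cH^s$,
\[
\cR_f(A_n)\leq C\,n^{-\beta(s)}(\log n)^C
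\]
outside a negligible event. A bound of the same form holds in expectation, and almost surely for all large $n$.
\end{description}
\end{theorem}

\begin{proof}
The change of parameter in the definition of $A_n$ affects only logarithmic factors and preserves negligibility. We may therefore analyse the algorithm with parameter $n$.

(i) Put $\eta_n=2\|f\|_{L^2(\gamma)}\|f-f_n\|_{L^2(\gamma)}$. Then $|U_f-U_{f_n}|\leq\eta_n$ and $\eta_n\to0$. By Lemma \ref{lem:conc}(i), applied conditionally on $B_0$,
\begin{equation}\label{eq:safe}
|\widehat U_i-U_f(B_i)|\leq\tau+\eta_n\qquad(0\leq i\leq k)
\end{equation}
outside an event of probability at most $2(k+1)\exp(-n^{1/4}\tau^2/2)$, which is negligible. When (\ref{eq:safe}) holds, the value of $U_f$ at the output is at most
\[
\min_{1\leq i\leq k}U_f(B_i)+7\tau+2\eta_n.
\]
This tends to $\min U_f$, by density and continuity. The Borel--Cantelli lemma gives $\cR_f(A_n)\to0$ almost surely. Compactness of $O(N)$ gives the assertion on distances.

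(ii) We first remove the Gaussian weight. Since $a<1/4$, the function $F=f\sqrt\rho$ satisfies $\|F\|_{C^s(x+\mathbb{B})}\leq Ce^{-c|x|^2}$. Since $\rho$ is radial, $U_f(A)=\int F(x)F(Ax)\,dx$. Consequently
\begin{equation}\label{eq:red}
U_f(A)=\operatorname{vol}(\mathbb{B})R^N[G,G]_A+O(e^{-cR^2}),\qquad\|G\|_{C^s(\R^N)}\leq CR^s\lesssim1.
\end{equation}
On each cell, $I_j$ is bounded in the supremum norm and reproduces Taylor polynomials of degree $\lceil s\rceil-1<r$. Thus
\begin{equation}\label{eq:interp}
\|G_j\|_\infty+\|u_j\|_\infty+\|v_j\|_\infty\lesssim2^{-js}.
\end{equation}

We claim that, outside a negligible event, the sum in Step 3 differs from $[G,G]_A$ by $\lesssim n^{-\beta}$ for all $A\in\cT$. The first term of (\ref{eq:dec}) is exact. The integrand of the second is $\lesssim n^{-s/N}$ in absolute value. By Lemma \ref{lem:conc}(i) and a union bound, its error is $\lesssim n^{-s/N-1/2}$. The last term, which was omitted, has absolute value $\lesssim2^{-2Js}\leq Cn^{-4s/(N-1)}$.

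Now let $j_0<j\leq J$ and $h=2^{-j}=n^{-\theta}$. We may assume $\ell<n$. Let $b$ be the smallest number with $\lambda(W_j>b)\leq\ell/n$. Then $\lambda(W_j\geq b)\geq\ell/n$, so $P(b_j<b)\leq e^{-\ell}$. Outside this event $\lambda(W_j>b_j)\leq\ell/n$. The truncation in Step 2 alters $u_j$ and $v_j$ only on $\{W_j>b_j\}$. By invariance of $\lambda$, it changes $[u_j,v_j]_A$ by at most
\[
2(\ell/n)\|u_j\|_\infty\|v_j\|_\infty\lesssim h^{2s}/n.
\]
Also $b_j\lesssim h^s$ by (\ref{eq:interp}). Apply Theorem \ref{thm:scale} conditionally on $b_j$, if $b_j>0$. Outside a negligible event, the total error at level $j$ is
\[
\lesssim h^{2s}\bigl(n^{-1}+n^{-\alpha(\theta)}\bigr)\leq2n^{-2s\theta-\alpha(\theta)}\leq2n^{-\beta},
\]
by Lemma \ref{lem:exp}. There are $O(\log n)$ levels, so the claim follows.

If $\|A-A'\|\leq n^{-4r}$, then (\ref{eq:red}) gives
\[
\bigl|[G,G]_A-[G,G]_{A'}\bigr|\lesssim n^{-4r\min\{s,1\}}\leq n^{-4s}\leq n^{-\beta}.
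\]
Together with the claim and (\ref{eq:red}), this shows that $\cR_f(B_0)\lesssim n^{-\beta}$ outside a negligible event.

It remains to see that Step 4 returns $B_0$. Since $\cH^s$ is bounded in some $L^p(\gamma)$ with $p>2$, we have $\eta_n\leq Cn^{-c}$. For large $n$, uniformly in $f$, it follows that $\eta_n\leq\tau$ and, outside a negligible event, $\cR_f(B_0)\leq\tau$. Then (\ref{eq:safe}) yields
\[
\widehat U_0\leq\min U_f+3\tau\leq\min_i\widehat U_i+5\tau,
\]
as required. Finally $\cR_f\leq2\|f\|^2_{L^2(\gamma)}\leq C$. This covers small $n$ and gives the bound in expectation. The almost sure bound follows from the Borel--Cantelli lemma.
\end{proof}

\begin{remark}\normalfont\
\begin{enumerate}
\item For Lipschitz payoffs one may take $r=1$. The exponent is $1/2+1/N$ for $2\leq N\leq7$ and $4/(N-1)$ for $N\geq8$. Discontinuous payoffs, such as digital and barrier options, are covered by (i).
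\item With only part (a) of Theorem \ref{thm:scale}, the argument stops at $h=n^{-2/N}$ and gives $4s/N$ in place of $4s/(N-1)$. The sharp exponent comes from part (b).
\item The theorem counts evaluations of $f$. The algorithm also runs through a net of size $n^{O(rN^2)}$, and its constants depend on $N$, so we make no claim about practical running time. We have not determined the best power of the logarithm.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

We construct two families of smooth payoffs, one for each term of (\ref{eq:beta}). In this section a {\bfseries\itshape query} at $x$ returns $f(x)$ together with all the derivatives of $f$ at $x$. An iteration of the annealing scheme of \cite{BL}, for instance, uses two queries.

\begin{theorem}\label{thm:lower}
Let $N\geq2$ and $s>0$. There is $c>0$ such that, for every $n\geq1$, the output $\widehat A$ of any randomised algorithm making at most $n$ adaptive queries satisfies
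\[
\sup_{f\in\cH^s\cap C^\infty}\E[\cR_f(\widehat A)]\geq c\,n^{-\beta(s)}.
\]
\end{theorem}

It suffices to bound $\E[\cR_f(\widehat A)]$ from below for a random $f$ in the class. The theorem follows from (\ref{eq:low1}) and (\ref{eq:low2}) below.

Fix a smooth radial function $b:\R^N\to[0,1]$ that equals $1$ for $|x|\leq1/4$ and $0$ for $|x|\geq1/2$. We shall use the following fact. If $h\leq1$ and the derivatives of order $k$ of a function are $O(h^{s-k})$ for $0\leq k\leq\lceil s\rceil$, then its $C^s$ norm is $O(1)$. To check the H\"{o}lder condition, treat distances below and above $h$ separately.

\subsection{A hidden rotation}

This example adapts the hidden shift argument of \cite{Batu,KRT}. A fixed grid is not invariant under rotations, so we use a Poisson process instead.

Let $0<h\leq1/4$. For $\omega$ on the unit sphere, let $D(\omega)$ be the cap of points within distance $2h$ of $\omega$. Let $\Pi$ be a Poisson process on the sphere with intensity $h^{1-N}\nu_1$, whose points $p$ carry independent uniform signs $\epsilon_p$. Call $p$ isolated if all the other points are at distance greater than $h$ from it, and put
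\[
F_\Pi(\omega)=\sum_{p\text{ isolated}}\epsilon_p\,b\left(\frac{\omega-p}h\right).
\]
The summands have disjoint supports, so $|F_\Pi|\leq1$. The restriction of $\Pi$ to $D(\omega)$ determines $F_\Pi$ near $\omega$. The field is centred, and $\Gamma(\omega,\omega')=\E[F_\Pi(\omega)F_\Pi(\omega')]$ satisfies
\begin{equation}\label{eq:Gamma}
0\leq\Gamma\leq1,\qquad\Gamma(\omega,\omega')=0\ \text{ if }|\omega-\omega'|>h,\qquad\Gamma(\omega,\omega)\geq c.
\end{equation}
The first two properties follow by averaging over the signs. For the third, note that with probability at least $c$ the cap $D(\omega)$ contains exactly one point and this point is within $h/4$ of $\omega$.

Fix a nonzero smooth function $\chi:\R\to[0,1]$ supported in $(1,2)$, and write $\hat x=x/|x|$. Given two signed configurations $\Pi,\Pi'$, define
\[
f(x)=\kappa h^s\widetilde f(x),\qquad\widetilde f(x)=\chi(|x|)\bigl(F_\Pi(\hat x)-F_{\Pi'}(\hat x)\bigr).
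\]
For a small constant $\kappa>0$, independent of $h$, all these functions $f$ lie in $\cH^s$. Let $B$ be Haar distributed on $SO(N)$ and independent of $\Pi$. We compare two laws. Under $P_0$, the process $\Pi'$ is a copy of $\Pi$, independent of $(\Pi,B)$. Under $P_1$, we take $\Pi'=B^{-1}\Pi$, so that $F_{\Pi'}=F_\Pi\circ B$.

\emph{Under $P_1$ the matrix $B$ is a good antithetic.} Let $\omega$ be uniform on the sphere and independent of $B$. By (\ref{eq:Gamma}) and the bound $P(|B\omega-\omega|\leq h)\leq Ch^{N-1}$,
\begin{align}
\E_1[U_{\widetilde f}(B)]&=\E[\chi(|\xi|)^2]\,\E\bigl[\Gamma(\omega,B\omega)+\Gamma(B\omega,B^2\omega)\nonumber\\
&\hspace{3.2cm}-\Gamma(B\omega,B\omega)-\Gamma(\omega,B^2\omega)\bigr]\nonumber\\
&\leq-c+Ch^{N-1}.\label{eq:planted}
\end{align}

\emph{The two laws are hard to distinguish.} We may suppose that there are exactly $n$ queries, none at the origin. After the algorithm returns $\widehat A$, draw an independent $\xi$ and query also at $\xi$ and $\widehat A\xi$. The variable $Y=\widetilde f(\xi)\widetilde f(\widehat A\xi)$ satisfies $|Y|\leq4$ and $\E_i[Y]=\E_i[U_{\widetilde f}(\widehat A)]$ for $i=0,1$.

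Answer a query at $x$ by revealing both $\Pi$ and $\Pi'$ on $D(\hat x)$, which gives at least as much information as before. Let $O_k$ be the union of the first $k$ caps. After a Poisson process has been revealed on finitely many successively chosen sets, its conditional law outside their union is unchanged; this follows by induction from independence on disjoint sets.

Under $P_1$, given $B$, the first $k$ queries reveal $\Pi$ on $O_k\cup BO_k$. If $O_k\cap BO_k=\emptyset$, the sets $O_k\setminus O_{k-1}$ and $B(O_k\setminus O_{k-1})$ are disjoint and previously unexplored. The $k$th answer then has the same conditional law as under $P_0$. We can therefore couple the two runs, with the same $B$, $\xi$ and internal randomness, so that they agree unless $O_{n+2}$ meets $BO_{n+2}$ in the $P_0$ run. In that run $B$ is independent of the caps. A union bound over pairs of caps gives
\begin{equation}\label{eq:couple}
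|\E_1[Y]-\E_0[Y]|\leq Cn^2h^{N-1}.
\end{equation}

\emph{Under $P_0$ the output is not a good antithetic.} Given the internal randomness and the first $n$ answers, both $\hat\xi$ and $\widehat A\hat\xi$ are uniform on the sphere. Their caps thus miss $O_n$ with probability at least $1-Cnh^{N-1}$. When they do, the conditional expectation of $Y$, given also $\xi$, is $2\chi(|\xi|)^2\Gamma(\hat\xi,\widehat A\hat\xi)\geq0$. Hence $\E_0[Y]\geq-Cnh^{N-1}$.

Combining this with (\ref{eq:planted}) and (\ref{eq:couple}), we get
\[
\E_1[\cR_f(\widehat A)]\geq\E_1[U_f(\widehat A)-U_f(B)]\geq\kappa^2h^{2s}\bigl(c-Cn^2h^{N-1}\bigr).
\]
Taking for $h$ a small constant multiple of $n^{-2/(N-1)}$ yields
\begin{equation}\label{eq:low1}
\E_1[\cR_f(\widehat A)]\geq c\,n^{-4s/(N-1)}.
\end{equation}

\subsection{Two competing reflections}

In this example a good antithetic reveals the sign of an integral, so that Bakhvalov's argument \cite{Ba} applies.

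Fix a closed cube in the open positive orthant whose points make an angle less than $\pi/12$ with the first coordinate axis. Place in it $12n$ translates of $b(\cdot/h)$ with disjoint supports, where $h$ is a small constant multiple of $n^{-1/N}$. Extend each translate by reflections to a function that is odd in $x_2$ and even in the other variables. The Gaussian integral of its product with $x_2$ lies between $ch^N$ and $Ch^N$. Rescale these functions to obtain $g_1,\dots,g_{12n}$ with
\[
\E[g_i(\xi)\xi_2]=\delta:=c_1h^{s+N}.
\]
Let $g=\sum_i\epsilon_ig_i$, with independent uniform signs. If the constant $c_1$ is small, then $\|g\|_{C^s(\R^N)}\leq1/4$. For a small constant $\kappa>0$ the payoff
\[
f=\kappa\widetilde f,\qquad\widetilde f(x)=\frac{x_1^2-1}{\sqrt2}+x_1+g(x),
\]
therefore belongs to $\cH^s$.

Put $\mu=\E[g(\xi)\xi_2]=\delta\sum_i\epsilon_i$. In $L^2(\gamma)$, the function $g$ is orthogonal to all even functions and to $x_j$ for $j\neq2$. It follows that
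\[
U_{\widetilde f}(A)=\Bigl(A_{11}+\frac12\Bigr)^2-\frac14+U_g(A)+\mu(A_{12}+A_{21}).
\]
If $x$ and $Ax$ both lie in the support of $g$, then $|A_{11}|>\cos(\pi/6)$. So either $U_g(A)=0$, or $(A_{11}+\frac12)^2>\frac1{16}\geq|U_g(A)|$. In both cases
\[
U_{\widetilde f}(A)\geq-\frac14+\mu(A_{12}+A_{21}).
\]
On the other hand, the reflections
\[
A^\pm=\frac12\begin{pmatrix}-1&\pm\sqrt3\\\pm\sqrt3&1\end{pmatrix}\oplus\operatorname{Id}_{N-2}
\]
satisfy $U_{\widetilde f}(A^\pm)=-\frac14\pm\sqrt3\mu$. Let $\zeta$ be the sign of $\widehat A_{12}+\widehat A_{21}$, with $\zeta=1$ if this number vanishes. We conclude that
\[
\cR_f(\widehat A)\geq\sqrt3\,\kappa^2\max\{\zeta\mu,0\}.
\]

A query reveals at most one of the signs $\epsilon_i$. By revealing more at the end, we may suppose that exactly $n$ are known. In the order of discovery they are independent and uniform, and the others remain centred given everything the algorithm has seen. Hence $|\E[\zeta\mu]|\leq\delta\sqrt n$. By H\"{o}lder's inequality and $\E[\mu^4]\leq3\E[\mu^2]^2$, we have $\E|\mu|\geq(\E[\mu^2]/3)^{1/2}=2\delta\sqrt n$. Therefore
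\begin{equation}\label{eq:low2}
\E[\cR_f(\widehat A)]\geq\frac{\sqrt3\,\kappa^2}2\bigl(\E|\mu|+\E[\zeta\mu]\bigr)\geq c\,\delta\sqrt n\geq c\,n^{-1/2-s/N}.
\end{equation}
This completes the proof of Theorem \ref{thm:lower}. Together with Theorem \ref{thm:main} for $r=\lceil s\rceil$, it proves (\ref{eq:main}).

\section{A Monte Carlo that learns its antithetic}\label{sec:dynamic}

As proposed in \cite[Section 6]{BL}, the antithetic can be updated while $m$ is being estimated. Let $\xi_1,\xi_2,\dots$ now denote independent standard Gaussian vectors. A {\bfseries\itshape dynamic scheme} is an average
\[
S_n=\frac1n\sum_{k=1}^nX_k,\qquad X_k=\frac{f(\xi_k)+f(\widetilde A_k\xi_k)}2,
\]
in which $\widetilde A_k\in O(N)$ is determined before $\xi_k$ is drawn. The variables $X_k-m$ are martingale differences. So $S_n$ is unbiased and, by (\ref{eq:var}),
\begin{equation}\label{eq:dyn}
n\Var[S_n]=\sigma_*^2+\frac1{2n}\sum_{k=1}^n\E[\cR_f(\widetilde A_k)].
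\end{equation}

For $2^i\leq k<2^{i+1}$ we take $\widetilde A_k=A_{n_i}$ with $n_i=\lfloor2^i/(i+1)\rfloor$, running the algorithm of Theorem \ref{thm:main} independently of the $\xi_k$. The search then uses $O(n/\log n)$ evaluations during the first $n$ steps, a vanishing fraction of the total. The central limit theorem of \cite{BL} assumes fourth moments and convergence to a single matrix. Neither is needed here.

\begin{theorem}\label{thm:dyn}
Let $S_n$ be the scheme just defined.
\begin{description}
\item[(i)] For every $f\in L^2(\gamma)$, we have $S_n\to m$ almost surely, $\sqrt n(S_n-m)\to\mathcal{N}(0,\sigma_*^2)$ in law, and $\frac1n\sum_{k\leq n}X_k^2-S_n^2\to\sigma_*^2$ in probability.
\item[(ii)] If $0<s\leq r$, then uniformly over $f\in\cH^s$,
\[
0\leq n\Var[S_n]-\sigma_*^2\lesssim n^{-\min\{\beta,1\}}.
\]
\item[(iii)] For any dynamic scheme that makes $O(n)$ queries in its first $n$ steps, the supremum of this difference over $\cH^s$ is at least a positive constant times $n^{-\beta}$. Thus the exponent in (ii) is optimal whenever $\beta\leq1$.
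\end{description}
\end{theorem}

\begin{proof}
(i) Condition on the whole sequence $(\widetilde A_k)$. By Theorem \ref{thm:main}(i) we may assume that $\cR_f(\widetilde A_k)\to0$. Each of the sequences $(f(\xi_k))$ and $(f(\widetilde A_k\xi_k))$ is then i.i.d.\ with the law of $f(\xi)$, which gives the strong law.

The $X_k$ are independent with mean $m$, and their variances tend to $\sigma_*^2$. Their squares are uniformly integrable, because $2X_k^2\leq f(\xi_k)^2+f(\widetilde A_k\xi_k)^2$. Lindeberg's theorem gives the limit law if $\sigma_*>0$, and Chebyshev's inequality gives it if $\sigma_*=0$. The weak law for independent uniformly integrable variables gives $\frac1n\sum X_k^2\to\sigma_*^2+m^2$ in probability. Dominated convergence removes the conditioning.

(ii) By Theorem \ref{thm:main}(ii), $\E[\cR_f(\widetilde A_k)]\lesssim k^{-\beta}$ for $k\leq n$. Insert this in (\ref{eq:dyn}).

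(iii) Run the scheme for $n$ steps and return $\widetilde A_k$ for an independent uniform $k\in\{1,\dots,n\}$. By (\ref{eq:dyn}), the expected excess covariance of this algorithm is $2(n\Var[S_n]-\sigma_*^2)$. Apply Theorem \ref{thm:lower}.
\end{proof}

The optimality in (iii) is among antithetic schemes. For H\"{o}lder payoffs in a fixed dimension, other integration methods, such as that of \cite{Ba}, have errors of smaller order than $n^{-1/2}$.

\appendix

\section{Appendix}

We collect the standard inequalities used above. The first two parts of the following lemma are the inequalities of Hoeffding and Chernoff; see \cite[Chapter 2]{BLM}.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_k$ be i.i.d.\ with mean $z$, and let $\overline Z$ be their average.
\begin{description}
\item[(i)] If $|Z_i|\leq b$, then $P(|\overline Z-z|\geq y)\leq2e^{-ky^2/(2b^2)}$ for $y>0$.
\item[(ii)] If $0\leq Z_i\leq b$, then $P(\overline Z\leq z/2)\leq e^{-kz/(8b)}$, and $P(\overline Z\geq2y)\leq e^{-ky/(3b)}$ for $y\geq z$.
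\item[(iii)] If $\Var[Z_i]\leq\varepsilon^2/4$ and $k$ is odd, the median of the $Z_i$ is within $\varepsilon$ of $z$ with probability at least $1-2e^{-k/8}$.
\end{description}
\end{lemma}

Part (iii) follows from Chebyshev's inequality and part (i), applied to the variables $\mathbf{1}\{|Z_i-z|>\varepsilon\}-\frac12$.

The first part of the next theorem combines symmetrisation with the contraction principle \cite[Chapter 11]{BLM}, the square loss being $4$-Lipschitz on $[-1,1]$. The second is the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tr}.

\begin{theorem}\label{thm:rad}
Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs.
\begin{description}
\item[(i)] Let $\mathcal{G}$ be a set of functions from a finite set $\cS$ to $[-1,1]$. Let $(B_i,Y_i)$ be i.i.d.\ in $\cS\times[-1,1]$ and independent of the signs. Then
\[
\E\sup_{g\in\mathcal{G}}\Bigl(\E[(g(B_1)-Y_1)^2]-\frac1k\sum_{i=1}^k(g(B_i)-Y_i)^2\Bigr)\leq\frac8k\E\sup_{g\in\mathcal{G}}\sum_{i=1}^k\epsilon_ig(B_i).
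\]
\item[(ii)] If $H_1,\dots,H_k$ are symmetric $D\times D$ matrices of operator norm at most $1$, then $\E\|\sum_i\epsilon_iH_i\|\leq\sqrt{2k\log(2D)}$.
\end{description}
\end{theorem}

\end{document}
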